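# Online Restless Bandits with Arbitrarily Many Unobserved States

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider restless bandits with $N$ arms whose dynamics are unknown and whose states are never observed. Existing $\tilde O(\sqrt T)$ regret bounds grow with the number of hidden states. We remove this dependence. If rewards take finitely many values and the transition densities are bounded above and below, then regret $\sqrt{NT}\,T^{O(1/\log\log T)}$ against the optimal policy is attainable on arbitrary unknown state spaces. No identifiability is needed, and transitions may depend on the action. An optimistic algorithm attains the bound on every instance, and Thompson sampling attains it under every prior. For $N\le T^{1-c}$ we prove a matching lower bound $\sqrt{NT}\,T^{\Omega(1/\log\log T)}$, already for binary rewards and action-independent transitions. Without the upper bound on the densities, the regret exponent is strictly larger than $1/2$.

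## 1 Introduction

In a restless bandit, each of $N$ arms follows its own Markov chain, and an agent pulls one arm per round. In channel access, maintenance and recommendation, the agent often sees only the reward. The hidden state may be a physical condition or a user's preferences, and it need not take a small, known number of values.

Jiang et al. (2023) study this problem with $S$ states per arm. They assume that transition probabilities are at least $\epsilon_1$, reward probabilities are at least $\epsilon_2$, and transitions do not depend on the action. Their Theorem 1 states a Bayesian regret bound $\tilde O(\sqrt T)$ for the algorithm TSEETC. Its coefficient has terms of order $S^3$ and $N^3$ and is polynomial in $1/\epsilon_1$ and $1/\epsilon_2$. They leave action-dependent transitions open.

Two difficulties arise when the state space is unrestricted. First, the parameters cannot be recovered, so belief errors cannot be bounded through parameter errors. Second, a table indexed by recent observations is too large. Accuracy $T^{-1/2}$ needs a window of order $\log T$, and the number of such windows is a power of $T$. We overcome both by showing that the reward predictors of all arms lie close to one linear space of dimension $T^{o(1)}$. Our contributions are as follows.

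**Problem formulation.** State spaces are arbitrary and unknown, reward probabilities may vanish, and transitions may depend on the action. Our only assumption on the dynamics follows from the first assumption of Jiang et al.

**Algorithmic design.** We use episodes of fixed length with no exploration phase. The model for each episode is selected by posterior sampling or by optimism.

**Regret analysis.** We prove regret $\sqrt{NT}\,T^{O(1/\log\log T)}$, with no dependence on the state spaces. For a fixed number of states the bound becomes $\tilde O(\sqrt{NT})$.

**Lower bound.** We show that both the factor $\sqrt N$ and the correction of order $1/\log\log T$ in the exponent are necessary.

## 2 Related Work

We discuss learning with unknown parameters, learning with unknown states, and the sources of our techniques.

**Unknown parameters.** When a pull reveals the arm's state, square-root regret is attained by optimism (Ortner et al., 2012) and by Thompson sampling (Jung & Tewari, 2019). These analyses count observed transitions, which are unavailable here.

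**Unknown states.** Zhou et al. (2021) and Xiong et al. (2022) obtain $\tilde O(T^{2/3})$ regret by spectral estimation. For average-reward partially observable Markov decision processes (POMDPs), Russo et al. (2025a) obtain $\tilde O(\sqrt T)$ with a known observation model, and Russo et al. (2025b) do so with an unknown one. The latter is the closest frequentist result we know. It needs an observability condition, which allows no more states than observations. Zhang et al. (2026) recover parameters under multi-step observability. Hira et al. (2026) treat bandits with unobserved states against the restricted benchmark of pure policies.

The POMDP bounds above depend on the number of states, which is $S^N$ for a restless bandit. We know of no published $T^{1/2+o(1)}$ bound against the optimal policy that is uniform over hidden state spaces.

**Techniques.** Forgetting of mixing filters is classical (Atar & Zeitouni, 1997), as is bounding the span through convexity (Platzman, 1980). Han & Marcus (2006) and Tadić & Doucet (2019) continue filters analytically in their parameters. We need an operator-norm version and prove it directly. Truncating a Taylor series in a zero-free region follows Barvinok (2016). Splitting a bounded kernel into a low-rank part and a small remainder is in the spirit of Frieze & Kannan (1999).

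The regression analysis follows Abbasi-Yadkori et al. (2011), and the posterior sampling argument follows Osband et al. (2013). Our lower bound hides a parity in a Markov chain, as do Mossel & Roch (2005), and makes informative actions costly, as do Chen et al. (2023).

## 3 Problem Setting

There are $N\ge2$ arms and a known finite reward set $\mathcal R\subset[0,1]$. Arm $i$ has a standard Borel state space $\mathcal S^i$, an initial law $h^i$, a reward function $R^i(r\mid s)$, and transition kernels $P^i_1$ (pulled) and $P^i_0$ (not pulled). All are unknown. In round $t$ the agent pulls $a_t$ and sees only $r_t\sim R^{a_t}(\cdot\mid s_t^{a_t})$. Then every arm moves. The initial states are independent. Given the current states and action, the reward and the $N$ transitions are independent.

**Assumption 1.** *There is $\kappa>1$ such that every arm has a probability measure $\nu^i$ with*
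$$P^i_u(s,ds')=p^i_u(s,s')\,\nu^i(ds'),\qquad 1/\kappa\le p^i_u\le\kappa,\qquad u\in\{0,1\}.$$

This is the usual strong mixing condition of filtering theory. A finite chain with entries at least $\epsilon_1$ satisfies it with uniform $\nu^i$ and $\kappa=1/\epsilon_1$. The entrywise condition forces $S\le1/\epsilon_1$, whereas Assumption 1 does not limit the number of states.

A model $\theta=(\theta^1,\dots,\theta^N)$ lists these objects, including the $\nu^i$. Let $\Theta_\kappa$ be the class of models satisfying Assumption 1, and $\Theta_{\kappa,S}$ the subclass with at most $S$ states per arm.

Let $W_n^\theta(\mu)$ be the best expected reward over $n$ rounds for an agent who knows $\theta$ but does not see the states, when the joint state has law $\mu$. Proposition 2 in Appendix E shows that $W_n^\theta(\mu)/n$ has the same limit $J(\theta)$ for all product laws $\mu$. This is the optimal long-run average reward. The regret is
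$$\mathrm{Reg}_T(\theta^*)=TJ(\theta^*)-\mathbb E\sum_{t=1}^Tr_t.$$

The Bayesian regret is its mean under a prior $Q$. A model matters only through countably many conditional reward probabilities, so a prior can be regarded as a law for those numbers.

We write $A=|\mathcal R|+1$, $U=T/N$ and $\rho=1-\kappa^{-2}$. Constants $C$ depend only on $\kappa$ and $A$. Constants $C_S$ may also depend on $S$.

## 4 The Algorithm

Section 4.1 describes the beliefs, Section 4.2 gives the linear representation, and Section 4.3 states the algorithm.

### 4.1 Beliefs for Unobserved States

Fix an arm and drop its index. Its history is a word over $\Sigma=\mathcal R\cup\{\perp\}$, where $\perp$ means "not pulled". Write $\nu(f)=\int f\,d\nu$ and
$$\phi_r(f)=\int R(r\mid s)f(s)\,\nu(ds),\qquad \nu_r(ds)=\frac{R(r\mid s)\,\nu(ds)}{\phi_r(\mathbf 1)},\qquad \nu_\perp=\nu .$$
If $\phi_r(\mathbf 1)=0$, set $\nu_r=\nu$. Let $p^y=p_0$ for $y=\perp$, and $p^y=p_1$ otherwise. Define
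$$(M_yf)(s')=\int f(s)\,p^y(s,s')\,\nu_y(ds),\qquad M_{y_1\cdots y_t}=M_{y_t}\cdots M_{y_1}.$$

For an arm started from $\nu$, the belief density and the reward predictor after a word $w$ are
$$b_w=\frac{M_w\mathbf 1}{\nu(M_w\mathbf 1)},\qquad q(r\mid w)=\phi_r(b_w).\tag{1}$$
Since $\nu(M_yf)=\nu_y(f)$, every $b_w$ takes values in $[1/\kappa,\kappa]$. We write $w^i_t$ for the word of arm $i$ before round $t$.

### 4.2 Linear Representation of the Predictors

**Proposition 1.** *Let $0<\delta<1$ and $\Lambda\ge2$. There is a linear space $\mathcal V$ of real functions on words, depending only on $\kappa,\mathcal R,\delta,\Lambda$, with*
$$\log\dim\mathcal V\le C\Lambda^4\log\Lambda+\log(2A)\left\lceil\frac{\log(15/\delta)}{\log\Lambda}\right\rceil,$$
*such that for every arm satisfying Assumption 1 and every $r$, the function $q(r\mid\cdot)$ is within $\delta$ of a member of $\mathcal V$, uniformly over all words. For arms with at most $S$ states, dimension $C_S(\log(4/\delta))^{2AS^2}$ suffices.*

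Take $\delta=U^{-1/2}$ and $\Lambda=\max\{2,(\log U)^{1/5}\}$. Restrict $\mathcal V$ to words of length less than $T$, and let $D$ be the resulting dimension.

Choose $D$ words that maximize the absolute determinant of the evaluations of a basis. By Cramer's rule, the interpolation basis $\varphi=(\varphi_1,\dots,\varphi_D)$ at these words satisfies $|\varphi_j|\le1$. The coefficients of a function in this basis are its values at the chosen words. Hence every arm has vectors $\alpha_r$ with
$$|q(r\mid w)-\langle\alpha_r,\varphi(w)\rangle|\le\delta,\qquad\|\alpha_r\|_2\le2\sqrt D,\qquad\|\varphi(w)\|_2\le\sqrt D.\tag{2}$$

### 4.3 Our Algorithm

Episodes have length $\tau=\lceil\sqrt U\rceil$, except that the last may be shorter. There are $K\le2\sqrt{NT}$ of them. Episode $k$ starts at $t_k$, and $t_{K+1}=T+1$.

Put $x_t=\varphi(w_t^{a_t})$, and let $n_k^i$ count the pulls of arm $i$ before $t_k$. Define
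$$G_k^i=I+\sum_{t<t_k:\,a_t=i}x_tx_t^\top,\qquad \hat\alpha^i_{k,r}=(G^i_k)^{-1}\sum_{t<t_k:\,a_t=i}x_t\mathbb 1[r_t=r].$$
Let $L=\log(AT^2)$ and $\beta(n)=3\sqrt{DL}+3\kappa^6+\delta\sqrt n$. For a class $\Theta$, the confidence set $\mathcal C_k$ consists of those $\theta\in\Theta$ such that, for all $i$, $r$ and $|w|<T$,
$$|q_{\theta^i}(r\mid w)-\langle\hat\alpha^i_{k,r},\varphi(w)\rangle|\le\delta+\beta(n_k^i)\,\|\varphi(w)\|_{(G_k^i)^{-1}}.\tag{3}$$

**Algorithm 1.** For $k=1,\dots,K$:

1. Select $\theta_k$ by one of two rules, using the same rule in all episodes.
   - **TS:** sample $\theta_k$ from the posterior given all past observations.
   - **OPT:** take $\theta_k\in\mathcal C_k$ with $J(\theta_k)\ge\sup_{\mathcal C_k}J-1/T$. If $\mathcal C_k$ is empty, take any model in $\Theta$.
2. Compute the beliefs (1) of all arms under $\theta_k$.
3. Follow a policy that maximizes the expected reward of the episode under $\theta_k$ from these beliefs.

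The TS rule needs only the prior. For this rule, the features and confidence sets are used only in the analysis.

**Remark 1.** Like Jiang et al., we assume exact planning. The results are statistical and make no claim about running time.

## 5 Performance Analysis

Section 5.1 states the results and Section 5.2 outlines the argument. Full proofs are in the appendices.

### 5.1 Regret Bounds and Discussion

**Theorem 1.** *Let $U=T/N\ge16$. The following bounds hold for the regret of OPT at every $\theta^*\in\Theta$, and for the Bayesian regret of TS under every prior on $\Theta$.*

*(a) For $\Theta=\Theta_\kappa$, the regret is at most*
$$C\sqrt{NT}\,(\log T)^2\exp\left(\frac{3\log(2A)\,\log U}{\log\log U}\right).$$

*(b) For $\Theta=\Theta_{\kappa,S}$, using the smaller space of Proposition 1, the regret is at most $C_S\sqrt{NT}\,(\log T)^{2AS^2+2}$.*

**Theorem 2.** *Let $\mathcal R=\{0,1\}$ and $\kappa>1$. There is $U_0(\kappa)$ such that the following hold whenever $N\ge2$ and $U\ge U_0$.*

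*(a) Under some finitely supported prior on $\Theta_\kappa$, every algorithm has Bayesian regret at least*
$$\sqrt{NT}\exp\left(\frac{\log U}{1000\log\log U}\right).$$
*The arms have $S\le\log U$ states, uniform initial laws, action-independent transition probabilities at least $1/(2S)$, and reward probabilities at least $1/4$.*

*(b) If Assumption 1 is replaced by the one-sided condition $p_u^i\ge0.9$, some prior forces Bayesian regret at least $\sqrt{NT}\,U^{1/2000}$.*

Fix $\kappa>1$, $c>0$ and $\mathcal R\supseteq\{0,1\}$. For $2\le N\le T^{1-c}$ and large $T$, the two theorems determine the minimax regret:
$$\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta_\kappa}\mathrm{Reg}_T(\theta)=\sqrt{NT}\;T^{\Theta(1/\log\log T)}.$$

**Remark 2.** Compared with Theorem 1 of Jiang et al., part (a) of our Theorem 1 removes $S$ and $\epsilon_2$, and reduces the dependence on $N$ to $\sqrt N$. It also holds on every instance and covers action-dependent transitions. Part (b) keeps their $\tilde O(\sqrt T)$ rate for fixed $S$, but has a higher power of $\log T$. Our constants are not polynomial in $\kappa$ and $A$, nor in $S$ for part (b).

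Some such loss is unavoidable. On the instances of Theorem 2(a) with $N=2$, their stated bound is $\sqrt T(\log T)^{O(1)}$, which is below our lower bound for large $T$. So no algorithm satisfies that bound for all priors. Our prior is not Dirichlet, and we draw no conclusion about the Dirichlet priors used to implement TSEETC.

### 5.2 Proof Sketch

Let $H\le C\log(2N)$ be the span bound of Proposition 2. For $t$ in episode $k$ and $i=a_t$, define the prediction error
$$e_t=\|q_{\theta_k^i}(\cdot\mid w^i_t)-q_{\theta^{*i}}(\cdot\mid w_t^i)\|_1.$$

**Lemma 1.** *The regret is at most $R_1+R_2+R_3$, where*
$$R_1=\mathbb E\sum_k(t_{k+1}-t_k)\big(J(\theta^*)-J(\theta_k)\big),\quad R_2=KH,\quad R_3=(H+1)\Big(3\kappa^6+\mathbb E\sum_te_t\Big).$$

**Bounding $R_1$ and $R_2$.** Posterior sampling or optimism gives $R_1\le2$. The episode schedule gives $R_2\le2H\sqrt{NT}$.

**Bounding $R_3$.** By (2), each arm poses a nearly linear regression problem of dimension $D$. This gives the next lemma.

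**Lemma 2.** *$\mathbb E\sum_te_t\le CDL\sqrt{NT}$.*

**Bounding $D$.** Bounded densities make each $M_y$ a Hilbert–Schmidt operator. It is therefore a matrix of size $O(\Lambda^2)$ plus a remainder of norm $O(1/\Lambda)$. The predictor is analytic in the remainders, so order $m\approx\log(1/\delta)/\log\Lambda$ of its expansion suffices. The remainders act on an infinite-dimensional space, but they enter this expansion through only $(2A)^me^{O(\Lambda^4)}$ monomials.

**The lower bound.** One arm's reward is weakly correlated with the parity of its rewards at an unknown set of earlier times. Pulling that arm constantly would reveal the set, but we make a pull right after a loss costly. An informed agent can observe the required times without paying this cost. An uninformed agent who avoids the cost rarely observes all of them.

## 6 Conclusion

Under two-sided mixing, allowing arbitrarily many hidden states multiplies the ordinary bandit rate $\sqrt{NT}$ by $T^{\Theta(1/\log\log T)}$ when $N\le T^{1-c}$. The constant in this exponent remains open, as does a computationally efficient algorithm with the same guarantee.

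## A Table of Notations

| Notation | Description |
|---|---|
| $\Sigma$, $A$ | Alphabet of one arm's history, and its size |
| $\kappa$, $\rho$ | Mixing constant, and $1-\kappa^{-2}$ |
| $U$, $\delta$ | $T/N$, and the accuracy $U^{-1/2}$ |
| $b_w$, $q(r\mid w)$ | Belief and predictor after the word $w$ |
| $D$, $L$ | Feature dimension, and $\log(AT^2)$ |
| $\tau$, $K$ | Length and number of episodes |
| $H$ | Bound on the span of the value functions |

## B Proof of Theorem 1

For TS, expectations also average over the prior.

After one transition, the true belief of any arm has a density in $[1/\kappa,\kappa]$. By Lemma 7, the true conditional law of $r_t$ given the history and $a_t=i$ is within $\ell_1$ distance $\omega_t$ of $q_{\theta^{*i}}(\cdot\mid w^i_t)$. Here $\omega_1=2$ and $\omega_t=\kappa^4\rho^{t-2}$ for $t\ge2$. Thus $\sum_t\omega_t\le3\kappa^6$.

### B.1 Regret Decomposition

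Fix episode $k$. Let $\mu_t$ be the product of the beliefs (1) under $\theta_k$, and put $v_t=W^{\theta_k}_{t_{k+1}-t}(\mu_t)$. Let $\mu_{t+1}^r$ be the next belief if the reward is $r$. The Bellman equation gives
$$v_t=\sum_rq_{\theta_k^{a_t}}(r\mid w_t^{a_t})\Big[r+W^{\theta_k}_{t_{k+1}-t-1}(\mu^r_{t+1})\Big].$$
By Proposition 2, the bracket varies by at most $H+1$ over $r$. Replacing the predicted reward law by the true one yields
$$\mathbb E[v_t-r_t-v_{t+1}]\le(H+1)(\mathbb Ee_t+\omega_t).$$
Sum over the episode, using $v_{t_{k+1}}=0$ and $v_{t_k}\ge(t_{k+1}-t_k)J(\theta_k)-H$. Summing over episodes proves Lemma 1. ∎

### B.2 Bound $R_1$

We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $x_t$, conditionally centered $\frac12$-sub-Gaussian noise $\xi_t$, and $G=I+\sum x_tx_t^\top$, it states that with probability at least $1-p$, at all times,
$$\Big\|\sum x_t\xi_t\Big\|_{G^{-1}}^2\le\tfrac12\log\big(\sqrt{\det G}/p\big).$$
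Apply it to each pair $(i,r)$, with $p=1/(NAT)$ and with $\xi_t$ the centered version of $\mathbb 1[r_t=r]$. Since $\det G^i_k\le(1+T)^D$, the right side is at most $DL$.

On pulls of arm $i$, we have $\mathbb 1[r_t=r]=\langle\alpha_r,x_t\rangle+\xi_t+\zeta_t$, where $\alpha_r$ belongs to the true arm and $|\zeta_t|\le\delta+\omega_t$. Also $\|\sum x_t\zeta_t\|_{G^{-1}}\le\|\zeta\|_2$. Therefore
$$\|\hat\alpha^i_{k,r}-\alpha_r\|_{G^i_k}\le\sqrt{DL}+\delta\sqrt{n^i_k}+3\kappa^6+2\sqrt D\le\beta(n_k^i).$$
By Cauchy–Schwarz and a union bound, $\mathbb P(\theta^*\notin\mathcal C_k)\le1/T$.

For OPT this gives $R_1\le2$. For TS, $\theta_k$ and $\theta^*$ have the same law given the history. Hence $R_1=0$ and $\mathbb P(\theta_k\notin\mathcal C_k)\le1/T$. Under either rule, both models lie in $\mathcal C_k$ with probability at least $1-2/T$.

### B.3 Bound $R_3$

Episodes in which either model lies outside $\mathcal C_k$ contribute at most $4$ to $\mathbb E\sum e_t$. In the other episodes, (3) gives, for $i=a_t$,
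$$e_t\le2A\big(\delta+\beta(n^i_k)\|x_t\|_{(G_k^i)^{-1}}\big).$$

Call a pair $(i,k)$ *large* if $\det G^i_{k+1}>2\det G^i_k$. Each arm has at most $2DL$ large pairs. As $e_t\le2$, the pulls in large pairs contribute at most $4NDL\tau$.

For any other pair, let $Z=(G^i_k)^{-1/2}(G^i_{k+1}-G^i_k)(G^i_k)^{-1/2}$. Its eigenvalues lie in $[0,1]$. So
$$\sum_{t_k\le t<t_{k+1}:\,a_t=i}\|x_t\|^2_{(G^i_k)^{-1}}=\operatorname{tr}Z\le2\log\frac{\det G^i_{k+1}}{\det G^i_k}.$$
For each arm these terms sum to at most $2DL$. If arm $i$ is pulled $n^i$ times in total, Cauchy–Schwarz gives
$$\mathbb E\sum_te_t\le4+4NDL\tau+2A\delta T+2A\,\mathbb E\sum_i\beta(n^i)\sqrt{2DLn^i}.$$
Now $\sum_i\sqrt{n^i}\le\sqrt{NT}$, $\delta\sum_in^i=\sqrt{NT}$ and $N\tau\le2\sqrt{NT}$. Lemma 2 follows. ∎

### B.4 The Total Regret

Lemmas 1 and 2 bound the regret by $CD\sqrt{NT}(\log T)^2$. With our choices of $\delta$ and $\Lambda$, Proposition 1 gives
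$$\log D\le\big(\tfrac52+o(1)\big)\log(2A)\frac{\log U}{\log\log U}\qquad(U\to\infty),$$
where the $o(1)$ depends only on $U$, $\kappa$ and $A$. Bounded values of $U$ are absorbed into $C$. This proves (a). The bound $D\le C_S(\log U)^{2AS^2}$ proves (b). ∎

## C Proof of Proposition 1

Fix an arm. Let $\lambda=\sum_{y\in\Sigma}\nu_y$, a measure of mass $A$. We work in $\mathbb H=L^2(\lambda)$, complexified when needed. Since $\nu_y\le\lambda$,
$$\nu_y(|f|)\le\|f\|,\qquad\|M_yf\|_\infty\le\kappa\|f\|,\qquad\|\phi_r\|\le1.$$
The kernel of $M_y$ with respect to $\lambda$ is $p^y(s,s')\frac{d\nu_y}{d\lambda}(s)$. Its squared Hilbert–Schmidt norm is therefore at most $\kappa^2A$.

### C.1 Complex Perturbations

**Lemma 3.** *Let $c_0=1/(16A^2\kappa^7)$. Let $E_y$ be complex operators and $\psi_r$ complex functionals on $\mathbb H$, all of norm at most $c_0$. For a word $w$, put $F_r=(\phi_r+\psi_r)((M+E)_w\mathbf 1)$. Then $\sum_rF_r\ne0$, and $|F_r|\le15|\sum_{r'}F_{r'}|$ for every $r$.*

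*Proof.* We show by induction on $w$ that $(M+E)_w\mathbf 1$ is a nonzero multiple of a vector
$$f=b_w(1+\xi)+e,\qquad\|\xi\|_\infty\le\tfrac12,\qquad\|e\|\le\tfrac14\kappa^{-5}.$$
This is clear for the empty word. Any such $f$ has $\|f\|\le2\kappa\sqrt A$.

Append a letter $y$ and write $b=b_w$. We have $M_yb=\nu_y(b)b_{wy}\ge\kappa^{-2}$. Take $\pi$ and $\pi_{s'}$ from Lemma 6, and put $c=1+(1-\rho)\pi(\xi)$. Then $|c|\ge(1+\rho)/2$, and
$$(M_y+E_y)f=c\,\nu_y(b)\,\big[b_{wy}(1+\xi^+)+e^+\big],$$
where
$$\xi^+(s')=\frac1c\left(\rho\,\pi_{s'}(\xi)+\frac{M_ye(s')}{M_yb(s')}\right),\qquad e^+=\frac{E_yf}{c\,\nu_y(b)}.$$
Here $|M_ye/M_yb|\le\kappa^3\|e\|\le(1-\rho)/4$. Hence $|\xi^+|\le\frac{(1+\rho)/4}{(1+\rho)/2}=\frac12$. Also $\|e^+\|\le4\kappa^2\sqrt A\,c_0\le\kappa^{-5}/4$. This completes the induction.

Finally, $\sum_r\phi_r(f)=\nu(f)$ is within $3/4$ of $1$. Moreover $|\phi_r(f)|\le7/4$ and $\sum_r|\psi_r(f)|\le1/8$. Up to the common multiple, $|\sum_rF_r|\ge1/8$ and $|F_r|\le15/8$. ∎

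### C.2 Finitely Many Centers

Let $\zeta=c_0/(2\Lambda)$ and $\ell=\lceil16A\kappa^2/\zeta^2\rceil$. Let $\mathcal K$ be the real span of $\mathbf 1$, the Riesz representers of the $\phi_r$, and the first $\ell$ left and right singular vectors of each $M_y$. Its dimension satisfies $d\le A(2\ell+1)\le C\Lambda^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal K$.

The $(\ell+1)$-th singular value of $M_y$ is at most $\kappa\sqrt{A/\ell}\le\zeta/4$. The rank-$\ell$ truncation of $M_y$ is unchanged by multiplication by $\Pi$ on either side. Thus $\|M_y-\Pi M_y\Pi\|\le\zeta/2$.

Choose an orthonormal basis $g_1,\dots,g_d$ of $\mathcal K$ with $g_1=\mathbf 1/\sqrt A$. Round the entries of $\Pi M_y\Pi$ and the coordinates of $\phi_r$ to multiples of $\zeta/(2d)$. Call the results $\bar M_y$ and $\bar\phi_r$, extended by zero on $\mathcal K^\perp$. Then
$$E_y=M_y-\bar M_y,\qquad\psi_r=\phi_r-\bar\phi_r$$
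have norm at most $\zeta$, and $\psi_r=\psi_r\Pi$.

The *center* of the arm consists of $d$ and the list of rounded numbers. The list has at most $2Ad^2$ entries, each with at most $C\Lambda^3$ possible values. So at most $\exp(C\Lambda^4\log\Lambda)$ centers occur among all arms.

### C.3 Expansion and Counting

For fixed $w$ and $r$, define
$$F_r(z)=(\bar\phi_r+z\psi_r)\big((\bar M+zE)_w\mathbf 1\big),\qquad\Phi(z)=\frac{F_r(z)}{\sum_{r'}F_{r'}(z)}.$$
Then $\Phi(1)=q(r\mid w)$. For $|z|\le\Lambda$, the perturbations $(z-1)E_y$ and $(z-1)\psi_r$ of the true arm have norm at most $c_0$. By Lemma 3, on this disc the denominator has no zero and $|\Phi|\le15$.

By Cauchy's estimate, the Taylor coefficients at $0$ satisfy $|\Phi_j|\le15\Lambda^{-j}$. With $m=\lceil\log(15/\delta)/\log\Lambda\rceil$,
$$\Big|q(r\mid w)-\sum_{j\le m}\Phi_j\Big|\le15\Lambda^{-m}\le\delta.\tag{4}$$

Introduce two families of real variables, which depend on the arm but not on $w$:

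- $\langle g_a,E_ug_{a'}\rangle$ for $a,a'\le d$ and nonempty words $u$, with weight $|u|$;
- $\psi_{r'}(g_a)$ for $a\le d$ and $r'\in\mathcal R$, with weight $1$.

Expand the product defining $F_r(z)$. Each maximal string $E_u$ acts on a vector in $\mathcal K$. It is followed by an operator or functional that factors through $\Pi$. So it can be replaced by $\Pi E_u\Pi$. It follows that the coefficient of $z^j$ is a polynomial in the variables, homogeneous of weight $j$. The coefficients of this polynomial depend only on the center, $r$ and $w$.

The number $\sum_{r'}F_{r'}(0)$ is nonzero and depends only on the center and $w$. Division of power series therefore shows that $\Phi_j$ is a polynomial of the same kind.

For each center that occurs, each $r$, and each monomial of weight $j\le m$, regard the coefficient of that monomial in $\Phi_j$ as a function of $w$. Let $\mathcal V$ be the span of these functions. By (4), it has the required approximation property.

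There are at most $2d^2A^j$ variables of weight $j$. Evaluate the generating function of the monomials at $x=1/(2A)$. The number of monomials of weight at most $m$ is at most
$$x^{-m}\prod_{j\ge1}(1-x^j)^{-2d^2A^j}\le(2A)^m\exp\Big(4d^2\sum_{j\ge1}2^{-j}\Big)=(2A)^me^{4d^2}.$$
Multiplying by $|\mathcal R|$ and by the number of centers gives the first claim.

For at most $S$ states, take $\mathcal K=\mathbb H$ and $\Lambda=2$. There are at most $C_S$ centers. Each $\Phi_j$ is now a polynomial of degree $j$ in the at most $2AS^2$ entries of the $E_y$ and $\psi_r$. At most $(m+1)^{2AS^2}$ monomials are needed, which gives the second claim. ∎

## D Proof of Theorem 2

Let $k=k(U)$ be an integer with $k\to\infty$ and $k\le(\log U)/100$. We choose it in D.4. All asymptotic statements are for $U\to\infty$, uniformly in $N$ and in the algorithm. Set
$$n=10(k+1),\quad\gamma=\frac{0.98^k}{n^2},\quad\Delta=\frac{\gamma\,0.8^{-k/2}}{n\sqrt U},\quad\eta=2^k\Delta,\quad\varepsilon=(n2^{k+2}\Delta)^{1/n}.$$
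Since $T\ge U\ge e^{100k}$, for large $U$ we have
$$n\eta=o(1),\quad\eta^2+\eta/T=o(\Delta\gamma),\quad\eta^4\le0.8^k\Delta^2,\quad\varepsilon\le U^{-0.4/n}.\tag{5}$$

We use signed rewards $y_t=2r_t-1$, and call $+1$ a win and $-1$ a loss. Put $y^i_t=y_t\mathbb 1[a_t=i]$, with $y^i_t=0$ for $t\le0$.

### D.1 The Instances

Every arm has states $s=(z,j,\sigma)\in\{\pm1\}\times\mathbb Z_n\times\{\pm1\}$. The reference measure and the initial law are uniform. Arm $N$ is *safe*: it has $p\equiv1$ and independent signed rewards of mean $\eta/2$. The other arms are *risky*: their signed reward equals $z$ with probability $3/4$.

For $x\in\{0,1\}^k$, put $d_0=0$, $d_l=10l+x_l$ and $B=\{d_0,\dots,d_k\}$. Let $\chi_l(s)=\sigma\mathbb 1[j=l]$. An arm *planted* with $x$ has, under both actions, the transition density
$$\begin{aligned}p(s,s')={}&1+4\eta zz'+\varepsilon\big(n\mathbb 1[j'=j+1]-1\big)\\&+\varepsilon\Big[z\chi_1(s')+n\sum_{l=1}^{n-2}z^{\mathbb 1[l\in B]}\chi_l(s)\chi_{l+1}(s')+\chi_{n-1}(s)z'\Big].\end{aligned}$$
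It has mean one in $s'$. The sum over $l$ has absolute value at most $\mathbb 1[j'=j+1]$, so
$$1-4\eta-3\varepsilon\le p\le1+4\eta+(2n+1)\varepsilon.\tag{6}$$
For large $U$ we have $n\le0.11\log U$. Then (5) gives $\varepsilon<0.03$, and $p\ge0.9$.

A *plain* arm has $p=1+4\eta zz'$. In the null model, indexed by $0$, all risky arms are plain. In model $(i,x)$, risky arm $i$ is planted with $x$ and the others are plain. The prior gives mass $1/2$ to the null model and spreads the rest uniformly over the pairs $(i,x)$.

**Lemma 4.** *For every history, the conditional mean of the signed reward of a planted arm $i$ is*
$$\eta y^i_{t-1}+\Delta\prod_{l\in B}y^i_{t-n+l}+O(\eta^2).$$
*For a plain arm the same holds without the middle term.*

*Proof.* We claim that the belief density has the form $1+\mu_tz+\sum_{l=1}^{n-1}m_t(l)\chi_l$. This holds at $t=1$ with all coefficients zero.

The likelihood in round $t$ is proportional to $1+y^i_tz/2$, with normalizer $Z_t=1+y^i_t\mu_t/2$. Under the posterior, $j$ is uniform and $z$ has mean $\hat z_t=(\mu_t+y_t^i/2)/Z_t$. The means of $\chi_l$ and $z\chi_l$ are $m_t(l)/(nZ_t)$ and $y^i_tm_t(l)/(2nZ_t)$. So the transition preserves the claimed form, with
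$$m_{t+1}(1)=\varepsilon\hat z_t,\qquad m_{t+1}(l+1)=\varepsilon\Big(\frac{y^i_t}2\Big)^{\mathbb 1[l\in B]}\frac{m_t(l)}{Z_t},\qquad\mu_{t+1}=4\eta\hat z_t+\frac{\varepsilon\, m_t(n-1)}{nZ_t}.$$
Here $0^0=1$. Set $\hat z_t=0$ and $Z_t=1$ for $t\le0$. Unrolling the recursion gives
$$\mu_t=4\eta\hat z_{t-1}+4\Delta\,\hat z_{t-n}\frac{\prod_{l\in B\setminus\{0\}}y^i_{t-n+l}}{\prod_{l=1}^{n-1}Z_{t-n+l}}.$$
Since $|\hat z_t|\le1$ and $n\eta=o(1)$, induction gives $|\mu_t|\le4\eta+8\Delta\le5\eta$. Thus $\hat z_t=y^i_t/2+O(\eta)$, and the denominator is $1+O(n\eta)$. The mean reward is $\mu_t/2$ and $n\Delta\le\eta$, so the formula follows. For a plain arm, drop the terms in $\varepsilon$. ∎

In particular, every conditional win probability lies in $[0.4,0.6]$.

Call round $t$ a *violation* if $a_{t-1}$ is risky and the agent either leaves it after a win or repeats it after a loss. Let $I_t$ be the indicator of a violation, with $I_1=0$. Define
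$$X_t=X_t^{i,x}=\mathbb 1[a_t=i]\prod_{l\in B}y^i_{t-n+l},\qquad u_t=\eta\,\mathbb 1[a_{t-1}\text{ is risky},\ y_{t-1}=1],$$
with $u_1=0$.

By Lemma 4, in model $(i,x)$ the mean of $y_t+u_{t+1}$ given the history and $a_t$ is
$$\eta/2+\eta y_{t-1}\mathbb 1[a_t=a_{t-1}\text{ is risky}]+\Delta X_t+O(\eta^2).$$
The second term equals $u_t-\eta I_t$. Telescoping, for any policy and any horizon $T'$,
$$\mathbb E\sum_{t\le T'}y_t=\frac{T'\eta}2+\mathbb E\sum_{t\le T'}(\Delta X_t-\eta I_t)+O(T'\eta^2+\eta).\tag{7}$$
In the null model the same holds without $X_t$.

### D.2 The Optimal Reward

**Lemma 5.** *In model $(i,x)$, $2J-1\ge\eta/2+(1-o(1))\Delta\gamma$.*

*Proof.* Use cycles with rounds numbered $0,\dots,3n-1$. Within a cycle, let $F$ be the event that $y_0=-1$ and arm $i$ is pulled at all of $d_0,\dots,d_k$. Pull arm $i$ in the following cases, and pull the safe arm otherwise:

1. the round is $0$;
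2. the round is less than $2n$, and the previous round was a win on arm $i$;
3. the round is $d_l$ with $l\ge1$, $y_0=-1$, arm $i$ was pulled at $d_0,\dots,d_{l-1}$, and the previous pull was safe;
4. the round is $n$, $F$ holds, the previous pull was safe, and $\prod_{l\in B}y_l=1$.

A run of consecutive pulls of arm $i$ continues only through wins. From any round it lasts $j$ further rounds with conditional probability at most $0.6^j$.

Consecutive elements of $B\cup\{n\}$ differ by at least $9$. Suppose that $y_0=-1$ and arm $i$ was pulled at $d_0,\dots,d_{l-1}$. Then round $d_l$ is missed only if the run through $d_{l-1}$ reaches $d_l-1$. This has probability at most $0.6^8<0.02$. Thus $\mathbb P(F)\ge0.4\cdot0.98^k$.

The last $n$ pulls of each cycle are safe, so $X_t$ can be nonzero only for $n\le t<2n$. There are three cases.

- If $y_0=1$, there is only one run. Its contribution to $\mathbb E\sum X_t$ is at least $-\sum_{j\ge n}0.6^j\ge-3\cdot0.6^n$.
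- If $y_0=-1$ and $F$ fails, arm $i$ is not pulled from round $n$ on. The contribution is zero.
- Suppose $F$ holds. This is determined before $y_{d_k}$ is drawn. Rule 4 then applies with conditional probability at least $0.4-0.02$, and gives $X_n=1$. The run through $d_k$ has, in expectation, at most $\sum_{j\ge9}0.6^j<0.03$ rounds from $n$ on. In the run started by rule 4, $X_{n+1}=\dots=X_{n+9}=0$, because rounds $1,\dots,9$ were safe. The expected number of its later rounds is also below $0.03$. Hence $\mathbb E[\sum X_t\mid F]\ge0.3$.

A violation can occur only in round $2n$. It requires wins in all of the rounds $n,\dots,2n-1$, so its probability is at most $0.6^n$. For large $k$, each cycle therefore satisfies
$$\mathbb E\sum(\Delta X_t-\eta I_t)\ge\Delta\big[0.12\cdot0.98^k-(3+2^k)0.6^n\big]\ge3n\gamma\Delta.$$
Divide (7) by $T'$, let $T'\to\infty$, and use (5). ∎

### D.3 The Learner's Reward

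Fix an algorithm. Let $V=\mathbb E_0\sum_{t\le T}I_t$ and $Y^{i,x}=\sum_{t\le T}|X^{i,x}_t|\le T$. In the null model the safe arm gives $2J-1\ge\eta/2$. By (5), (7) and Lemma 5,
$$2\,\mathrm{Reg}_T(0)\ge\eta V-o(T\Delta\gamma),\qquad2\,\mathrm{Reg}_T(i,x)\ge(1-o(1))T\Delta\gamma-\Delta\,\mathbb E_{i,x}Y^{i,x}.\tag{8}$$

We show that the Bayesian regret is at least $T\Delta\gamma/5$. If $V\ge3T2^{-k}$, then $\eta V\ge3T\Delta$, and this follows from (8) and $Y^{i,x}\le T$. So assume $V<3T2^{-k}$.

Fix $t>n$ and put $t_0=t-n$. Only the arm $i=a_{t_0}$ can have $X_t^{i,x}\ne0$. If this arm is risky, the average of $|X_t^{i,x}|$ over $x$ is at most
$$\prod_{l=1}^k\frac{\mathbb 1[a_{t_0+10l}=i]+\mathbb 1[a_{t_0+10l+1}=i]}2.$$
If no violation occurs in $(t_0,t]$, the $l$-th factor is at most $(1+\mathbb 1[y_{t_0+10l}=1])/2$. Each of these upper bounds has conditional mean at most $0.8$ given the earlier rounds. Therefore
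$$2^{-k}\sum_{i,x}\mathbb E_0|X^{i,x}_t|\le0.8^k+\sum_{t_0<t'\le t}\mathbb E_0I_{t'}.$$
Write $\operatorname{avg}$ for the average over $(i,x)$. Summing over $t$ and using $N-1\ge N/2$,
$$\operatorname{avg}\mathbb E_0Y^{i,x}\le\frac{0.8^kT+nV}{N-1}\le4U\,0.8^k.$$

Models $0$ and $(i,x)$ give different reward laws only on pulls of arm $i$. By Lemma 4, the divergence of such a pull is $O(\Delta^2|X_t^{i,x}|+\eta^4)$. On average over $i$ there are at most $2U$ such pulls. The chain rule and (5) give
$$\operatorname{avg}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{i,x})=O(U\,0.8^k\Delta^2)=O(\gamma^2/n^2),$$
where $\mathbb P_0$ and $\mathbb P_{i,x}$ are the laws of the observed history. By the inequalities of Pinsker and Jensen,
$$\operatorname{avg}\mathbb E_{i,x}Y^{i,x}\le4U\,0.8^k+O(T\gamma/n)=o(T\gamma).$$
Now (8) gives Bayesian regret at least $(\frac14-o(1))T\Delta\gamma$, as required.

### D.4 The Total Regret

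Since $\log(0.98^2/\sqrt{0.8})>0.071$, for large $k$ we have
$$\frac{T\Delta\gamma}5=\frac{\sqrt{NT}}{5n^5}\left(\frac{0.98^2}{\sqrt{0.8}}\right)^k\ge\sqrt{NT}\,e^{0.07k}.$$

For (a), take $k=\lfloor\log U/(40\log\log U)\rfloor$. Then $S=4n\le\log U$. By (5), $\varepsilon\le(\log U)^{-1.6+o(1)}$, so $n\varepsilon\to0$. By (6), $p\to1$ uniformly. Hence for large $U$ the models lie in $\Theta_\kappa$ and have transition probabilities at least $1/(2S)$. The bound follows because $0.07/40>1/1000$.

For (b), take $k=\lfloor(\log U)/100\rfloor$. We showed $p\ge0.9$ after (6), and $e^{0.07k}\ge U^{1/2000}$ for large $U$. ∎

## E Technical Results

Lemmas 6 and 7 are standard and are included for completeness. In both, densities are taken with respect to $\nu$ and have values in $[1/\kappa,\kappa]$.

**Lemma 6.** *For a density $b$ and a letter $y$, there are probability measures $\pi$ and $\pi_{s'}$ such that every bounded complex $f$ satisfies*
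$$\frac{M_y(bf)(s')}{M_yb(s')}=(1-\rho)\pi(f)+\rho\,\pi_{s'}(f).$$

*Proof.* The left side is the mean of $f$ under the probability measure proportional to $b(s)p^y(s,s')\nu_y(ds)$. This measure is at least $\kappa^{-2}\pi$, where $\pi=b\nu_y/\nu_y(b)$. ∎

**Lemma 7 (forgetting).** *If densities $b$ and $b'$ are updated by the same word of length $j$, the results satisfy $|b'_j/b_j-1|\le\kappa^4\rho^j$.*

*Proof.* Let $f_j=M_wb'/M_wb$, where $w$ is the word. By Lemma 6, $f_j$ stays in $[\kappa^{-2},\kappa^2]$, and its oscillation is at most $\kappa^2\rho^j$. The claim follows from $b_j'/b_j=f_j/\nu(f_jb_j)$. ∎

The joint chain has mixing constant $\kappa^N$, so a direct span bound would be exponential in $N$. The next proof avoids this by using the fact that few arms have been pulled recently.

**Proposition 2 (span).** *There is $H\le C\log(2N)$ such that, for every $\theta\in\Theta_\kappa$ and every $n$, the oscillation of $W^\theta_n$ over product laws is at most $H$. For all such laws $\mu$, the limit $J(\theta)$ exists and $|W_n^\theta(\mu)-nJ(\theta)|\le H$.*

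*Proof.* Let $\ell=1+\lceil\kappa^2\log N\rceil$. Let $\mathcal B$ be the set of joint beliefs reachable in exactly $\ell$ rounds from product laws. These beliefs are again products.

Take $\mu,\mu'\in\mathcal B$, together with histories that produce them. Let $j_i\le\ell-1$ be the largest number such that neither history pulls arm $i$ in its last $j_i$ rounds. Each value below $\ell-1$ is taken by at most two arms. Therefore
$$\sum_i\rho^{j_i}\le2\kappa^2+N\rho^{\ell-1}\le3\kappa^2.$$
Lemma 7, applied to each arm, gives $\mu'\le\Gamma\mu$ with $\Gamma=e^{3\kappa^6}$. Hence $\mu=\Gamma^{-1}\mu'+(1-\Gamma^{-1})\mu''$ for some law $\mu''$.

Let $\overline w$ and $\underline w$ be the supremum and infimum of $W_n$ on $\mathcal B$. We have $W_n\le W_{n+\ell}\le W_n+\ell$. Conditioning on the first $\ell$ rounds shows that $W_n$ lies in $[\underline w-\ell,\overline w+\ell]$ on product laws.

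The function $W_n$ is a maximum of linear functionals, and point masses are product laws. So $W_n(\mu'')\le\overline w+\ell$, and convexity gives
$$\overline w\le\Gamma^{-1}\underline w+(1-\Gamma^{-1})(\overline w+\ell).$$
Thus $\overline w-\underline w\le(\Gamma-1)\ell$, and we may take $H=(\Gamma+1)\ell$.

Over product laws, $\sup W_n$ is subadditive in $n$ and $\inf W_n$ is superadditive. They differ by at most $H$. By Fekete's lemma they have a common growth rate $J$, and $\inf W_n\le nJ\le\sup W_n$. No policy has average reward above $J$, and replanning every $n$ rounds earns at least $J-H/n$. So $J$ is the optimal long-run average reward. ∎
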